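# Exact L₁ Risk of Kernel Regression when the Errors Have Only a Mean

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Wand (1990) found exact asymptotic formulae for the L₁ risk of the Gasser–Müller estimator when the errors have three moments. We obtain exact formulae for independent, identically distributed errors having any non-degenerate distribution with mean zero. They rest on a finite-sample inequality. For any linear estimator with weights $w_i$, replacing the noise by its accompanying compound Poisson variable changes the mean absolute error by a relative amount of at most $C\max|w_i|/(\sum w_i^2)^{1/2}$, where $C$ is absolute. For a compactly supported kernel of bounded variation, an equispaced design and an interior point, the resulting formula has relative error $O\{(nh)^{-1/2}\}$ uniformly over all error distributions and regression functions, and this order is attained. For boundary-corrected $p$th-order kernels, the integrated formula requires only a regression function of bounded variation whose $p$th derivative is a finite measure. Applications include a characterization of the classical rate and optimal window widths under stable tails.

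*Key words:* compound Poisson approximation, concentration function, infinite variance, kernel estimator, mean absolute error, window width.

## 1. Introduction

Suppose that we observe

$$Y_i=m(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $m$ is an unknown function on $[0,1]$. The $\varepsilon_i$ are independent with a common non-degenerate distribution $F$ of mean zero and characteristic function $f$. The estimator of Gasser & Müller (1979) is

$$m_n(t;h)=\sum_{i=1}^n Y_i\,h^{-1}\int_{s_{i-1}}^{s_i}K\{(t-y)/h\}\,dy,$$

where $0=s_0<\dots<s_n=1$ and $s_{i-1}\le t_i\le s_i$. Throughout, $K$ is bounded and measurable, vanishes outside $[-1,1]$, and is of order $p\ge1$. Thus $\int K=1$, the moments of orders $1,\dots,p-1$ vanish, and $\kappa_1=(-1)^p\int y^pK(y)\,dy\ne0$. Put $\kappa_2=\|K\|_2$ and $b=\kappa_1m^{(p)}/p!$. In asymptotic statements the design and the window width $h$ satisfy

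$$\delta_n=\max_i|n(s_i-s_{i-1})-1|\to0,\qquad h\to0,\qquad N=nh\to\infty.\tag{1.1}$$

We write $B_n(t)$ for the bias, $\mathrm{MAE}=E|m_n(t;h)-m(t)|$ for the mean absolute error, and IMAE for its integral over $[0,1]$.

Wand (1990) proved that

$$\mathrm{MAE}=E|h^pb(t)+\kappa_2\sigma N^{-1/2}Z_0|+o(h^p+N^{-1/2})+O(n^{-1}),\tag{1.2}$$

where $Z_0$ is standard normal and $\sigma^2=E\varepsilon_1^2$, together with an integrated version. He assumed that $E|\varepsilon_1|^3<\infty$, that $m^{(p)}$ is continuous, that $K$ is Hölder continuous and that $\delta_n$ decreases polynomially. The method, like that of Devroye & Györfi (1985) and Hall & Wand (1988) for densities, is normal approximation. Goldstein (2010) gives a sharper form of the underlying inequality, still in terms of third moments.

The L₁ risk, unlike the L₂ risk, is finite as soon as the errors have a mean, so it is natural to ask for its exact behaviour under that condition alone. Mukerjee (1993) and Peng & Yao (2004) give distribution theory for smoothers with stable-type errors; the latter show that robust smoothers can then converge faster than linear ones. For arbitrary centred $F$, Klass (1980) determines $E|\varepsilon_1+\dots+\varepsilon_n|$ to within constant factors.

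Approximation by accompanying compound Poisson laws, with concentration functions as the main tool, goes back to Le Cam (1965). See Arak & Zaitsev (1988) for the general theory, Čekanavičius & Elijio (2013) for weighted sums, and Roos (2005) for stop-loss bounds for rarely non-zero summands. The distribution-free bounds for general summands in this theory concern distribution functions, and do not control absolute moments.

Our main result replaces the normal term in (1.2) by a compound Poisson term and bounds the *relative* error by a quantity that does not involve $F$. We know of no earlier bound of this kind. The special cases of finite variance and stable tails could also be reached from classical limit theorems, but the bound needs no limit law and gives the exact order of the worst-case error of the approximation.

Section 2 treats MAE. Section 3 treats IMAE, where the smoothness of $m$ is also reduced to what is necessary for the classical rate.

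## 2. Distribution-free theory for MAE

Let $\rho$ be a finite non-zero measure on $[-M,M]\setminus\{0\}$. Let $v=(v_j)$ be the points of a Poisson process with intensity $\rho$, independent of the errors. The role of the normal term in (1.2) is taken by

$$\Psi_\rho(x)=E\Big|x+\sum_jv_j\varepsilon_j\Big|=\frac2\pi\int_0^\infty\Big[1-\operatorname{Re}\exp\Big\{iux+\int(f(cu)-1)\,\rho(dc)\Big\}\Big]\frac{du}{u^2}.$$

This function is Lipschitz with constant one. By the Jensen and triangle inequalities,

$$|x|\le\Psi_\rho(x)\le|x|+\Psi_\rho(0),\qquad\Psi_\rho(0)\le2\Psi_\rho(x).\tag{2.1}$$

For $c\ne0$ define $\bar\rho(c)=\rho\{y:y/c>1\}$. For a finite list $w$ of real numbers define $\bar w(c)=\#\{i:w_i/c>1\}$.

**Theorem 1**

*Let $w_1,\dots,w_n\in[-M,M]$ and put*

$$S=\int c^2\rho(dc),\qquad\theta=MS^{-1/2},\qquad\Delta=\frac MS\int|\bar w(c)-\bar\rho(c)|\,dc.$$

*There is an absolute constant $C$ such that, for every $F$ with mean zero and every real $x$,*

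$$\Big|E\Big|x+\sum_iw_i\varepsilon_i\Big|-\Psi_\rho(x)\Big|\le C(\theta+\Delta)\Psi_\rho(x)\tag{2.2}$$

*in each of the following cases:*

*(a) $\theta\le1/16$ and $\Delta\le1/4$;*

*(b) $\rho$ is the sum of unit masses at the non-zero $w_i$ and $M=\max|w_i|$, so that $\Delta=0$ and $\theta=\max|w_i|/(\sum w_i^2)^{1/2}$.*

*Proof.* Let $\xi,\xi_1,\xi_2,\dots$ be independent copies of $\varepsilon_1-\varepsilon_2$. We use the following known facts, in which $C$ denotes absolute constants.

By symmetrization and Khintchine's inequality, for constants $a_j$,

$$E\Big|\sum a_j\varepsilon_j\Big|\le E\Big(\sum a_j^2\xi_j^2\Big)^{1/2}\le C\,E\Big|\sum a_j\varepsilon_j\Big|.\tag{2.3}$$

The concentration function $Q(W;y)=\sup_zP(z\le W\le z+y)$ satisfies (Esseen, 1968)

$$Q\Big(\sum a_j\varepsilon_j;y\Big)\le C\Big\{\sum_jE\min(1,a_j^2\xi^2/y^2)\Big\}^{-1/2}.\tag{2.4}$$

For a Poisson process $v$ with intensity $\rho$ and $H\ge0$, Mecke's equation states that $E\sum_jH(v_j,v)=\int EH(c,v+\delta_c)\rho(dc)$. The Harris–FKG inequality states that two square-integrable functions of $v$, both increasing when points are added, have non-negative covariance. See Last & Penrose (2018, theorems 4.1 and 20.4).

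We first treat case (a). Let $\rho_*$ be the measure with tail function $\tau=\min(\bar w,\bar\rho)$, and put

$$A(s)=\int\min(c^2,s^2)\rho_*(dc)=\int_{-s}^s2|c|\tau(c)\,dc.$$

Then $A(M)\ge S(1-2\Delta)\ge S/2$. Hence

$$A(s)\ge\min(s,M)^2A(M)/M^2\ge\min(s,M)^2/(2\theta^2).\tag{2.5}$$

Let $\nu$ be the measure on $(0,\infty)$ induced by $|c\xi|$ when $c$ is governed by $\rho_*$. Define

$$U(y)=\int\min(z^2,y^2)\nu(dz)=E\{\xi^2A(y/|\xi|)\},\qquad g(y)=\min\{1,yU(y)^{-1/2}\},$$

$$\gamma(c)=E\{|\xi|g(|c\xi|)\},\qquad I=\int|c|\gamma(c)\rho_*(dc)=\int yg(y)\nu(dy),$$

where integrands are zero when $\xi=0$. The function $U$ is non-decreasing and $U(y)/y^2$ is non-increasing. So on $(0,\infty)$ the function $\gamma$ is non-decreasing and $\gamma(c)/c$ is non-increasing. It follows that $I\ge\gamma(M)A(M)/M$, whence

$$M\gamma(M)\le2\theta^2I.\tag{2.6}$$

We shall see that $\gamma(c)$ bounds the sensitivity of the risk to a weight of size $c$.

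*Step 1: $I\le C\Psi_\rho(0)$.* Let $(y_j)$ be a Poisson process with intensity $\nu$, and let $T=\sum y_j^2$. Since $\tau\le\bar\rho$, the quantile coupling on each half-line shows that $T$ is stochastically smaller than $\sum v_j^2\xi_j^2$. By (2.3), $ET^{1/2}\le C\Psi_\rho(0)$.

Put $y_0=\inf\{y>0:U(y)\le y^2\}<\infty$. Then $\nu(y_0,\infty)\le1$, and $U(y_0)=y_0^2$ if $y_0>0$. Let $J$ be the number of points exceeding $y_0$. On $\{J>0\}$ we have $T^{1/2}\ge J^{-1/2}\sum_{y_j>y_0}y_j$. Mecke's equation and Jensen's inequality therefore give

$$ET^{1/2}\ge E(1+J)^{-1/2}\int_{y>y_0}y\,\nu(dy)\ge2^{-1/2}\int_{y>y_0}y\,\nu(dy).$$

If $y_0>0$, the variable $T'=\sum\min(y_j^2/y_0^2,1)$ has $ET'=1$ and $ET'^2\le2$. Hölder's inequality gives $ET'^{1/2}\ge2^{-1/2}$, so $y_0\le2^{1/2}ET^{1/2}$. With $V(y)=\int_{(0,y]}z^2\nu(dz)\le U(y)$,

$$\int_{(0,y_0]}yg(y)\nu(dy)\le\int_{(0,y_0]}V^{-1/2}\,dV\le2V(y_0)^{1/2}\le2y_0.$$

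Adding the two ranges gives $I\le3\cdot2^{1/2}ET^{1/2}$, as required.

*Step 2: comparison of two lists.* For a fixed list $a$ write $G(a)=E|x+\sum a_j\varepsilon_j|$, so that $\Psi_\rho(x)=EG(v)$. Put $k=1/(16\theta^2)\ge1$. Let $\mathcal E$ be the event that $\bar v(c)\ge\bar\rho(c)/2$ for every $c$ with $\bar\rho(c)\ge k$.

On each half-line, $\bar v$ is distributed as $\Pi\circ\bar\rho$, where $\Pi$ is a unit-rate Poisson counting process. Doob's inequality for the reversed martingale $\Pi(r)/r$, $r\ge k$, yields

$$P(\mathcal E^c)\le8/k=128\theta^2\le1/2.\tag{2.7}$$

Fix $v$ in $\mathcal E$. Pair the positive entries of $w$ and $v$ in decreasing order, padding with zeros, and pair the negative entries in the same way by modulus. Let $z_j$ be the member of the $j$th pair with the smaller modulus. Then $\bar z=\min(\bar w,\bar v)\ge(\tau-k)/2$. For every $j$ and $s>0$, (2.5) gives

$$\sum_{i\ne j}\min(z_i^2,s^2)\ge A(s)/2-(k+1)\min(s,M)^2\ge A(s)/4.\tag{2.8}$$

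Now change $w$ into $v$ one pair at a time. When the $j$th entry is being changed, let $W$ be $x$ plus the sum of the other terms. Their coefficients are at least $|z_i|$ in modulus. By (2.4) and (2.8),

$$Q(W;y)\le\min\{1,2CyU(y)^{-1/2}\}\le Cg(y).$$

The function $c\mapsto E|W+c\varepsilon_j|$ is absolutely continuous with derivative $E\{\varepsilon_j\varphi(c\varepsilon_j)\}$, where $\varphi(y)=E\operatorname{sgn}(W+y)$. Let $\varepsilon'$ be an independent copy of $\varepsilon_j$. Since $E\varepsilon_j=0$,

$$|E\{\varepsilon_j\varphi(c\varepsilon_j)\}|=\tfrac12\big|E[(\varepsilon_j-\varepsilon')\{\varphi(c\varepsilon_j)-\varphi(c\varepsilon')\}]\big|\le E\{|\xi|Q(W;|c\xi|)\}\le C\gamma(c).$$

Almost every $c$ separates the members of exactly $|\bar v(c)-\bar w(c)|$ pairs. Therefore, on $\mathcal E$,

$$|G(v)-G(w)|\le C\int\gamma(c)|\bar v(c)-\bar w(c)|\,dc.\tag{2.9}$$

*Step 3: averaging.* By (2.6),

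$$\int\gamma|\bar w-\bar\rho|\le\gamma(M)\Delta M/\theta^2\le2\Delta I.$$

Monotonicity of $\gamma$ gives $\int\gamma\tau\le I$, so $\int\gamma\bar\rho\le I+2\Delta I\le3I/2$. Since $\bar v(c)$ is Poisson with mean $\bar\rho(c)$, the Cauchy–Schwarz inequality and (2.6) give

$$E\int\gamma|\bar v-\bar\rho|\le\int\gamma\bar\rho^{1/2}\le\{2M\gamma(M)\}^{1/2}(3I/2)^{1/2}\le3\theta I.$$

Combining these bounds with (2.9), step 1 and (2.1), we obtain

$$E\{|G(v)-G(w)|1_{\mathcal E}\}\le C(\theta+\Delta)\Psi_\rho(x).$$

*Step 4: the exceptional event.* Adding a point to $v$ increases $1_{\mathcal E}$, and it increases $G(v)$ by Jensen's inequality. Both are square integrable, since $\rho$ is finite with bounded support. The Harris–FKG inequality gives $E\{G(v)1_{\mathcal E^c}\}\le P(\mathcal E^c)\Psi_\rho(x)$. Thus $D=|G(w)-\Psi_\rho(x)|$ satisfies

$$D\le C(\theta+\Delta)\Psi_\rho(x)+P(\mathcal E^c)\{2\Psi_\rho(x)+D\}.$$

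In view of (2.7), this proves (a).

In case (b) we may assume $\theta>1/16$. Here $\sum v_j\varepsilon_j$ is distributed as $\sum_iw_i\sum_{j\le\Pi_i}\varepsilon_{ij}$, with independent Poisson variables $\Pi_i$ of mean one. Conditioning on the $\varepsilon_{i1}$ gives $\Psi_\rho(0)\ge(1-e^{-1})E|\sum w_i\varepsilon_i|$. By (2.1), $G(w)\le5\Psi_\rho(x)$, and (2.2) follows. □

With $x$ equal to the bias, part (b) gives the MAE of any linear estimator $\sum w_iY_i$, for any fixed design in any dimension.

The condition $\theta\to0$ is necessary as well as sufficient for the relative error in (b) to vanish for all $F$. Indeed, for normal errors $\Psi_\rho(0)/E|\sum w_i\varepsilon_i|=EW^{1/2}$, where $W=\sum\Pi_iw_i^2/\sum w_i^2$. Condition on all the $\Pi_i$ except the one attached to the largest weight, and compare its values 0 and 1. This gives $1-EW^{1/2}\ge\frac12\operatorname{var}(W^{1/2})\ge\theta^4/(8e^2)$.

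For the kernel estimator the individual weights can be eliminated. Let $(X_j)$ be a Poisson process of rate $N$ on $[-1,1]$ and set

$$\Psi_N(x)=E\Big|x+N^{-1}\sum_jK(X_j)\varepsilon_j\Big|.$$

This is $\Psi_\rho$ when $\rho$ is the image of $N\,dy$ on $\{K\ne0\}$ under $y\mapsto K(y)/N$. Put

$$\omega(r)=\sup_{|s|\le r}\int|K(y+s)-K(y)|\,dy,\qquad r_n=N^{-1/2}+\delta_n+\omega(2/N).$$

Under (1.1) we always have $r_n\to0$. If $K$ has bounded variation and the $s_i$ are equispaced, then $r_n=O(N^{-1/2})$.

**Theorem 2**

*There is a constant $C$, depending only on $K$, such that the following hold whenever $r_n\le1/C$ and $h\le t\le1-h$.*

*(a) For every function $m$ and every $F$ with mean zero,*

$$\left|\frac{\mathrm{MAE}}{\Psi_N\{B_n(t)\}}-1\right|\le Cr_n.\tag{2.10}$$

*(b) If $B_n(t)\ne0$, the supremum over $F$ of the left side of (2.10) is at least $N^{-1/2}/C$.*

*If, moreover, (1.1) holds and $m^{(p)}$ is continuous near a fixed $t\in(0,1)$, then uniformly in $F$,*

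$$\mathrm{MAE}=\{1+O(r_n)\}\Psi_N\{h^pb(t)\}+o(h^p)+O(n^{-1}).\tag{2.11}$$

*Proof.* The weights are $w_i=\int_{I_i}K$, where $I_i=[(t-s_i)/h,(t-s_{i-1})/h]$. These intervals cover $[-1,1]$, and $|N|I_i|-1|\le\delta_n\le1/2$. Take $M=2\|K\|_\infty/N$ in theorem 1. Then $S=\kappa_2^2/N$, so $\theta$ is a constant multiple of $N^{-1/2}$ and $M/S$ is constant. Next,

$$\bar w(c)-\bar\rho(c)=\sum_i(1-N|I_i|)1\{w_i/c>1\}+N\sum_i\int_{I_i}\big[1\{w_i/c>1\}-1\{K(y)/(Nc)>1\}\big]dy.$$

Since $\int|1\{a/c>1\}-1\{a'/c>1\}|\,dc=|a-a'|$, we find

$$\begin{aligned}\int|\bar w-\bar\rho|&\le\delta_n\|K\|_1+\sum_i\int_{I_i}|Nw_i-K(y)|\,dy\\&\le2\delta_n\|K\|_1+\sum_i|I_i|^{-1}\int_{I_i}\int_{I_i}|K(y')-K(y)|\,dy'dy\\&\le2\delta_n\|K\|_1+6\omega(2/N).\end{aligned}$$

Theorem 1(a) now gives (2.10). For smooth $m$, Taylor's theorem gives $B_n(t)=h^pb(t)+o(h^p)+O(n^{-1})$. The bias does not involve $F$, so (2.11) follows from the Lipschitz property of $\Psi_N$.

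For (b), write $B=B_n(t)$. Let $\varepsilon_1$ equal $B(1-q)/q$ with probability $q$, and $-B$ otherwise. For any fixed list $a$, separating the cases of no, one and several large values shows that, as $q\to0$,

$$E\Big|B+\sum a_j\varepsilon_j\Big|\to|B|\Big\{\Big|1-\sum a_j\Big|+\sum|a_j|\Big\}.$$

As $\sum w_i=1$, the limit of MAE is at most $|B|\|K\|_1$. By dominated convergence, the limit of $\Psi_N(B)$ is

$$|B|\Big\{E\Big|1-N^{-1}\sum K(X_j)\Big|+\|K\|_1\Big\}.$$

The central limit theorem and uniform integrability show that the last expectation is asymptotic to $\kappa_2\{2/(\pi N)\}^{1/2}$. This proves (b). □

The same two-point distributions, with $w_i=1/n$, show that the order $\theta$ in theorem 1(b) is attained.

We shall need a lower bound for $\Psi_N(0)$. Let $e(N)=E(\xi_1^2+\dots+\xi_{\lceil N\rceil}^2)^{1/2}$, which is non-decreasing and subadditive. The set $\{K\ge1/4\}$ has measure at least $1/(2\|K\|_\infty)$. For large $N$ it therefore contains at least $N/(4\|K\|_\infty)$ of the $X_j$ with probability at least $1/2$. By (2.3), the strong law and Fatou's lemma, for some $c>0$ and all large $N$,

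$$\Psi_N(0)\ge c\,e(N)/N,\qquad\liminf N^{-1/2}e(N)\ge(E\xi^2)^{1/2}\in(0,\infty].\tag{2.12}$$

Hence, for fixed $F$ and $b(t)\ne0$, (2.11) says that $\mathrm{MAE}\sim\Psi_N\{h^pb(t)\}$. Regular tails make this formula explicit.

**Corollary 1**

*(i) Suppose that $(\varepsilon_1+\dots+\varepsilon_{\lfloor N\rfloor})/(Na_N)$ converges in distribution to a non-degenerate stable variable $Z$ of index $\alpha\in(1,2]$, with characteristic function $e^{-\chi(u)}$. Let $Z_K$ have characteristic function $\exp\{-\int\chi(uK(y))\,dy\}$. Then, uniformly in $x$,*

$$\Psi_N(x)\sim E|x+a_NZ_K|.$$

*In particular, (1.2) holds whenever $\sigma^2<\infty$ and $m^{(p)}$ is continuous near $t$.*

*(ii) Suppose that $\ell(y)=E(|\varepsilon_1|1\{|\varepsilon_1|>y\})$ is slowly varying at infinity and that $E(\varepsilon_1 1\{|\varepsilon_1|>y\})/\ell(y)\to\beta$. Choose $a_N\sim\ell(Na_N)$. Then, uniformly in $x$,*

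$$\Psi_N(x)\sim|x-\beta a_N|+\|K\|_1a_N.$$

*Proof.* Put $A=Na_N$ and $W=A^{-1}\sum K(X_j)\varepsilon_j$, so that $\Psi_N(a_Nx)=a_NE|x+W|$.

(i) We have $N\{f(u/A)-1\}\to-\chi(u)$ locally uniformly, so $W$ converges in distribution to $Z_K$. For $1<r<\alpha$, the normalized sums in the hypothesis are bounded in $L_r$ (de Acosta & Giné, 1979).

Condition on the $X_j$, and let $J$ be their number. Treating $K^+$ and $K^-$ separately, convexity bounds the $L_r$ norm of $\sum K(X_j)\varepsilon_j$ by $2\|K\|_\infty$ times that of $\varepsilon_1+\dots+\varepsilon_J$. The latter is at most $\lceil J/\lfloor N\rfloor\rceil$ times the norm of $\varepsilon_1+\dots+\varepsilon_{\lfloor N\rfloor}$. Hence $W$ is bounded in $L_r$, and $E|x+W|-E|x+Z_K|\to0$ uniformly in $x$. Since $E|x+Z_K|\ge E|Z_K|/2>0$, the assertion follows. For finite variance take $a_N=N^{-1/2}$.

(ii) For $d>1$ we have $yP(|\varepsilon_1|>y)\le\ell(y)-\ell(dy)+\ell(y)/d$, so the left side is $o\{\ell(y)\}$. By Karamata's theorem (Bingham, Goldie & Teugels, 1987),

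$$E(\varepsilon_1^21\{|\varepsilon_1|\le y\})=\int_0^y\{\ell(z)-\ell(y)\}\,dz=o\{y\ell(y)\}.$$

Split $W=W_1+W_2$ according as $|\varepsilon_j|\le A$ or not. Since $N\ell(A)/A\to1$, we have $EW_1\to-\beta$ and $\operatorname{var}(W_1)\to0$.

The number of terms in $W_2$ is Poisson with mean tending to zero, and the expected sum of their moduli tends to $\|K\|_1$. The event of exactly one term then shows that $E|W_2|\to\|K\|_1$. Finally, $\big||z+W_2|-|z|-|W_2|\big|\le2|z|1\{W_2\ne0\}$ for every $z$. Therefore

$$E|x+W|=|x-\beta|+\|K\|_1+o(1+|x|)$$

uniformly in $x$, which proves (ii). □

In case (ii) the normalized noise converges in probability to $-\beta$. The term $\|K\|_1a_N$ is thus invisible to a limit theorem in distribution.

## 3. Distribution-free theory for IMAE

As in Gasser & Müller (1979) and Wand (1990), the estimator is modified near the endpoints. For $0\le q<1$ we use a kernel $K_q$ at $t=qh$ and its reflection at $t=1-qh$. We assume that $K_q$ vanishes outside $[-1,q]$, integrates to one and has vanishing moments of orders $1,\dots,p-1$. We also assume that $K_q(y)$ is jointly measurable and that $\sup_q\|K_q\|_2<\infty$.

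Following the treatment of the L₁ bias by Devroye & Györfi (1985), let $L$ be the $p$-fold primitive of $K-\delta_0$:

$$L(y)=\frac1{(p-1)!}\Big\{\int_{-\infty}^y(y-u)^{p-1}K(u)\,du-y^{p-1}1\{y>0\}\Big\}.$$

It is bounded, vanishes outside $[-1,1]$ and integrates to $\kappa_1/p!$. Write $L_h=h^{-1}L(\cdot/h)$, and let $\|\cdot\|$ denote total variation.

**Theorem 3**

*Assume (1.1) and the above conditions on $K_q$. Let $m$ have bounded variation on $[0,1]$, and let its $p$th distributional derivative on $(0,1)$ be a finite signed measure $\mu=m^{(p)}(t)\,dt+\mu_s$, with $\mu_s$ singular. Put $\lambda_h=\|L_h*\mu_s\|_1$. Then, for every fixed non-degenerate $F$ with mean zero,*

$$\mathrm{IMAE}\sim\int_0^1\Psi_N\{h^pb(t)\}\,dt+\lambda_hh^p.\tag{3.1}$$

*If $\mu_s$ is purely atomic, or if $L$ does not change sign (as when $p=2$ and $K\ge0$), then $\lambda_h\to\|L\|_1\|\mu_s\|$.*

*Proof.* Let $\tilde B(t)$ be the bias obtained by smoothing $m$ itself, rather than the step function $\tilde m$ equal to $m(t_i)$ on $(s_{i-1},s_i]$. Bounded variation makes both $\|\tilde m-m\|_1$ and $\|\tilde m-m\|_2^2$ of order $O(n^{-1})$. Apply Young's inequality in the interior and the Cauchy–Schwarz inequality on the boundary. With (2.12), this gives

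$$\int_0^1|B_n-\tilde B|=O(n^{-1}+hN^{-1/2})=o\{\Psi_N(0)\}.\tag{3.2}$$

On $(0,2h)$, the function $m$ differs almost everywhere from a polynomial of degree less than $p$ by at most $Ch^{p-1}|\mu|((0,2h))=o(h^{p-1})$. Hence $\int_0^h|\tilde B|=o(h^p)$.

At a boundary point at most $J=\lceil4N\rceil+2$ weights are non-zero, and $\sum w_i^2\le C/N$. Use (2.3), average over permutations of $J$ coordinates containing these weights, and apply concavity of the square root. We get

$$E\Big|\sum w_i\varepsilon_i\Big|\le\Big(J^{-1}\sum w_i^2\Big)^{1/2}e(J)\le C\Psi_N(0),$$

the last step by subadditivity and (2.12). The right endpoint is handled in the same way. The boundary therefore contributes $o\{h^p+\Psi_N(0)\}$ to IMAE.

For almost every $t\in(h,1-h)$ we have $\tilde B(t)=h^p(L_h*\mu)(t)$, and $L_h*m^{(p)}\to b$ in $L_1$. Put $d_h=L_h*\mu_s$. By (2.10), (3.2) and the Lipschitz property,

$$\mathrm{IMAE}=\int_h^{1-h}\Psi_N(h^pb+h^pd_h)\,dt+o\{h^p+\Psi_N(0)\}.$$

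Given $\eta>0$, choose a compact Lebesgue-null subset of $(0,1)$ carrying all but $\eta$ of $|\mu_s|$. Its closed $h$-neighbourhood $E_h$ has measure tending to zero and eventually lies in $(h,1-h)$. The integral of $|d_h|$ outside $E_h$ is at most $\eta\|L\|_1$. By (2.1) and the Lipschitz property,

$$\big|\Psi_N(h^pb+h^pd_h)-\Psi_N(h^pb)-h^p|d_h|\big|\le\min\{2h^p|b|+\Psi_N(0),\;2h^p|d_h|\}.$$

Use the first bound on $E_h$ and the second elsewhere, and let $\eta\to0$. This shows that the two sides of (3.1) differ by $o\{h^p+\Psi_N(0)\}$.

Since $d_h$ converges weakly to $(\kappa_1/p!)\mu_s$,

$$|\kappa_1|\|\mu_s\|/p!\le\liminf\lambda_h\le\limsup\lambda_h\le\|L\|_1\|\mu_s\|.\tag{3.3}$$

If $\mu\ne0$, then by (2.1) and (3.3) the right side of (3.1) is at least a constant times $h^p+\Psi_N(0)$. If $\mu=0$, the $o(h^p)$ terms are absent. In both cases (3.1) follows.

The outer bounds in (3.3) coincide when $L$ has one sign. For finitely many atoms, $\lambda_h=\|L\|_1\|\mu_s\|$ for small $h$, and the general atomic case follows by approximation in total variation. □

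We can now say exactly when the rate found by Wand (1990) holds. The smoothness part of the argument is the classical saturation argument; see Butzer & Nessel (1971).

**Corollary 2**

*Assume $\delta_n\to0$ and the conditions on $K_q$. Let $m$ have bounded variation and not be almost everywhere a polynomial of degree less than $p$. Some window sequence satisfying (1.1) gives $\mathrm{IMAE}=O(n^{-p/(2p+1)})$ if and only if $\sigma^2<\infty$ and the $p$th derivative of $m$ on $(0,1)$ is a finite measure.*

*Proof.* Sufficiency follows from (3.1) with $h=n^{-1/(2p+1)}$, since $\Psi_N(0)\le\kappa_2\sigma N^{-1/2}$.

Conversely, suppose the rate is attained. By (2.1) and (2.10), $\Psi_N(0)=O(n^{-p/(2p+1)})$. Then (2.12) gives $h\ge cn^{-1/(2p+1)}$. Since $\mathrm{MAE}\ge|B_n|$, and (3.2) used only bounded variation,

$$\int|\tilde B|=O(n^{-p/(2p+1)})=O(h^p).$$

For smooth $\phi$ with compact support in $(0,1)$, Taylor's theorem gives

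$$h^{-p}\int\phi\tilde B\to(-1)^p(\kappa_1/p!)\int m\phi^{(p)}.$$

Hence $|\int m\phi^{(p)}|\le C\|\phi\|_\infty$, so the $p$th derivative is a finite measure. The limit is non-zero for some $\phi$, which forces $h^p=O(n^{-p/(2p+1)})$. Thus $N^{1/2}\Psi_N(0)$ is bounded, and (2.12) gives $\sigma^2<\infty$. □

In case (i) of corollary 1, $a_N$ is regularly varying with index $-\zeta$, where $\zeta=1-1/\alpha$. Choose $h_0=h_0(n)$ with $h_0^p\sim a_{nh_0}$, and put $r=\zeta/(p+\zeta)$. If $a_N=N^{-\zeta}$, we may take $h_0=n^{-r}$.

**Corollary 3**

*Assume the conditions of theorem 3 and of corollary 1(i), with $\mu\ne0$ and $\lambda_h\to\lambda$. The function*

$$R(u)=u^{-r}\Big\{\int_0^1E|ub(t)+Z_K|\,dt+u\lambda\Big\},\qquad u>0,$$

*has a unique minimizer $u^*$. Every window sequence satisfying (1.1) has $\liminf h_0^{-p}\mathrm{IMAE}\ge R(u^*)$. Moreover, $\mathrm{IMAE}\sim R(u^*)h_0^p$ if and only if $h\sim(u^*)^{1/(p+\zeta)}h_0$.*

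*For $p=2$, the constant $R(u^*)$ is minimized among non-negative second-order kernels by*

$$K_*(y)\propto(1-y^2)_+^{1/(\alpha-1)}.$$

*Proof.* The function $R$ is continuous and tends to infinity at $0$ and $\infty$, so it attains a positive minimum $R_0$. The function $u^rR(u)-R_0u^r$ is non-negative and strictly convex, so it has only one zero.

Pass to a subsequence along which $(h/h_0)^{p+\zeta}\to u\in[0,\infty]$. If $0<u<\infty$, then theorem 3, corollary 1 and regular variation give $h_0^{-p}\mathrm{IMAE}\to R(u)$. Otherwise the ratio tends to infinity, because $\mathrm{IMAE}\ge c(h^p+a_{nh})$. This proves the first assertions.

For $p=2$ and $K\ge0$, the variable $Z_K$ is distributed as $\|K\|_\alpha Z$, and both $b$ and $\lambda$ are proportional to $\kappa_1$. So $R(u^*)$ depends on $K$ only through the factor $\kappa_1^r\|K\|_\alpha^{1-r}$, which is invariant under rescaling. Rescale $K$ to have the same second moment as $K_*$. By convexity, for some $c>0$,

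$$\int(K^\alpha-K_*^\alpha)\ge c\int(1-y^2)_+(K-K_*)\ge c\int(1-y^2)(K-K_*)=0.\qquad\square$$

The last variational problem is known. It is that of Epanechnikov (1969) when $\alpha=2$, and that of maximizing Rényi entropy in general (Lutwak, Yang & Zhang, 2005). Table 1 shows that it selects three familiar kernels. In the last two rows the mean squared error is infinite for every window width, so L₁-optimality has no L₂ counterpart.

Table 1. *Optimal orders and non-negative kernels under corollary 3, for $p=2$ and $a_N=N^{-\zeta}$*

| $\alpha$ | Window width | IMAE | Kernel |
|---|---|---|---|
| 2 | $n^{-1/5}$ | $n^{-2/5}$ | Bartlett–Epanechnikov |
| 3/2 | $n^{-1/7}$ | $n^{-2/7}$ | biweight |
| 4/3 | $n^{-1/9}$ | $n^{-2/9}$ | triweight |
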